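# The Minimal Curb Sets of the Iterative Proximal-Minimization Game Are the Index-$k$ Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Zhang and Zhou identified the saddle points of a potential with the pure Nash equilibria of a game whose best replies form the iterative proximal minimization (IPM) algorithm. This identification is local. The game can also have mixed equilibria with nonzero gradient, and IPM can stay forever in a disc without critical points. We ask which *sets* of actions are closed under best replies to all beliefs supported on them (curb sets). For a large proximal factor, we prove that every curb set in a given bounded region contains a saddle point of the prescribed index $k$. The minimal curb sets are therefore exactly the index-$k$ saddle points. For generic periodic potentials no boundedness is needed. The proof rests on a fixed point theorem that determines the Morse index, where degree theory gives only its parity. As a consequence, on such a periodic potential, IPM played against random averages of a sufficiently long finite history converges almost surely to an index-$k$ saddle point from every initial guess.

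**Key words.** saddle point, Morse index, iterative proximal minimization, curb set, Conley index, global convergence

**AMS subject classifications.** 65K05, 91A26, 37B30

## 1. Introduction

The rates and pathways of rare transitions on an energy landscape are governed by its saddle points. Many methods locate a saddle point of Morse index $k$ by ascending along the $k$ lowest modes of the Hessian and descending along the others. Examples are the dimer method [11], the gentlest ascent dynamics [7] and the iterative minimization formulation [8].

Gu, Zhang and Zhou [9] (see also [10]) added a superquadratic proximal term to the last of these. They interpreted the resulting IPM scheme as a game, and proved that its pure Nash equilibria are the saddle points sought. Du and Shi [6] recently characterized the fixed points of a cubic-regularized method in the same way, and proved local quadratic convergence.

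Results on fixed points do not say where else an iteration can be caught. The closest work on that question is by Levitt and Ortner [14]. They proved convergence of idealized saddle dynamics from suitable subsets of the index-1 region. They also showed that eigenvalue crossings can attract open sets of trajectories and create cycles. IPM inherits these traps, as we verify in Section 5.

The game suggests a question that the iteration alone does not. Game theory has a set-valued version of strict equilibrium, the *curb set* of Basu and Weibull [1]. In finite games, Hurkens [12] and Young [19] showed that suitable best-reply learning with finite memory ends in a minimal curb set. A minimal curb set need not contain any pure equilibrium, as matching pennies shows. So we ask:

> *Does the IPM game have any minimal curb set other than the saddle points?*

The answer is no, in every dimension and for every index, under the assumptions of Section 4. We prove three results.

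1. Every curb set contains an index-$k$ saddle point (Theorem 1). We assume no spectral gap and nothing about the index of the Hessian on the set. Symmetric potentials are allowed.
2. Let $M$ be symmetric and invertible with $k$ negative eigenvalues. A convex body that is forward invariant under $\dot x=-M\nabla V(x)$ contains a critical point of index $k$ (Theorem 2). This holds even when no nonconstant trajectory converges.
3. IPM with finite memory almost surely converges to an index-$k$ saddle point or leaves the region considered. For generic periodic potentials it converges almost surely from every initial point (Theorem 6).

When the body is a product of an ascent factor and a descent factor, Theorem 2 is essentially the saddle point theorem with Morse index estimates [16, 13]. We have not found it in the literature for general convex sets. Our proof uses Conley's theory [3, 5], and treats periodic directions as in [4]. The new step is the construction of an isolating block from convexity. The passage from curb sets to learning follows the idea of [12, 19], with a compactness argument in place of finiteness.

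Section 2 recalls the scheme and two classical tools. Section 3 defines curb sets. Section 4 contains the theorems, their proofs and the algorithm. Section 5 gives two examples, and Section 6 concludes.

## 2. Background

### 2.1. Saddle points and notation

Fix $d\ge2$ and $1\le k\le d-1$.

**Assumption 1.** $V\in C^3(\mathbb R^d)$, both $\nabla V$ and $H=\nabla^2V$ are bounded, and every critical point of $V$ is nondegenerate.

**Notations.**

1. $\lambda_1(x)\le\dots\le\lambda_d(x)$ are the eigenvalues of $H(x)$, and $\mathcal S_k$ is the set of critical points with $\lambda_k<0<\lambda_{k+1}$.
2. $\mathrm{Gr}_k$ is the set of orthogonal projectors of rank $k$.
3. For a symmetric matrix $S$, let $\Pi(S)=\operatorname{argmin}_{P\in\mathrm{Gr}_k}\operatorname{tr}(PS)$. Its elements project onto the span of $k$ lowest eigenvectors. Thus $\Pi(S)$ is a point or a Grassmannian, and is connected. The map $\Pi$ has closed graph. For $c\in\mathcal S_k$ we write $\Pi(H(c))=\{P_c\}$.
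4. For a subspace $L$, $S|_L$ is the quadratic form $\xi^\top S\xi$ on $L$. Its positive and negative indices of inertia are $\nu_\pm(S|_L)$. Its kernel is $L\cap(SL)^\perp$.
5. A *normal* to a convex set $D$ at $x\in D$ is a vector $\mathbf n$ with $\mathbf n\cdot(x'-x)\le0$ for all $x'\in D$.

### 2.2. Review of iterative proximal minimization

Fix $\alpha,\beta$ with $\gamma=\alpha+\beta>1$, and an exponent $p>2$. Following [8, 9, 10], put
$$W(y;x,P)=(1-\alpha)V(y)+\alpha V\big(y-P(y-x)\big)-\beta V\big(x+P(y-x)\big),$$
$$\widetilde W_\rho(y;x,P)=W(y;x,P)+\rho|y-x|^p,\qquad \Phi_\rho(x,P)=\operatorname*{argmin}_{y\in\mathbb R^d}\widetilde W_\rho(y;x,P).$$
The norm is Euclidean. IPM is the iteration $P_n\in\Pi(H(x_n))$, $x_{n+1}\in\Phi_\rho(x_n,P_n)$.

Write $Q=I-P$, $M_P=I-\gamma P$ and $w(h)=W(x+h;x,P)-W(x;x,P)$. The matrix $M_P$ is symmetric and invertible, with $k$ negative eigenvalues. Differentiation gives
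$$\begin{aligned}\nabla w(0)&=M_P\nabla V(x),\\ \nabla^2w(h)&=(1-\alpha)H(x+h)+\alpha QH(x+Qh)Q-\beta PH(x+Ph)P.\end{aligned}\tag{2.1}$$
Both $\nabla w$ and $\nabla^2w$ are bounded by a constant $C_0$ independent of $x$ and $P$. Hence $\Phi_\rho$ has nonempty values, and it has closed graph. If $x+h\in\Phi_\rho(x,P)$, then $\nabla w(h)=-p\rho|h|^{p-2}h$, so
$$|h|\le\sigma_\rho:=\Big(\frac{C_0}{p\rho}\Big)^{1/(p-1)},\qquad \big|M_P\nabla V(x)+p\rho|h|^{p-2}h\big|\le C_0|h|.\tag{2.2}$$

Let $c$ be a critical point and $P\in\Pi(H(c))$. Then $P$ commutes with $H(c)$, and at $x=c$ we have $\nabla^2w(0)=M_PH(c)$. This symmetric matrix has eigenvalues
$$(1-\gamma)\lambda_1(c),\ \dots,\ (1-\gamma)\lambda_k(c),\ \lambda_{k+1}(c),\ \dots,\ \lambda_d(c).\tag{2.3}$$
They are nonzero, and they are all positive exactly when $c\in\mathcal S_k$.

### 2.3. Two classical tools

Call a nonempty closed convex set $D$ *$M$-invariant* if
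$$\mathbf n\cdot M\nabla V(x)\ge0\quad\text{for every }x\in D\text{ and every normal }\mathbf n\text{ to }D\text{ at }x.\tag{2.4}$$
By Nagumo's theorem [15], this is equivalent to forward invariance of $D$ under $\dot x=-M\nabla V(x)$. Every vector orthogonal to $L=\operatorname{span}(D-D)$ is a normal, so (2.4) implies
$$M\nabla V(D)\subset L.\tag{2.5}$$

**Morse inequalities for an isolating block** [3, 5]. *Let $\mathcal N$ be a compact domain with smooth, possibly empty, boundary in a Riemannian manifold. Let $g$ be a smooth Morse function near $\mathcal N$ with no critical point on $\partial\mathcal N$. Let $Z$ be a smooth vector field that equals $-\nabla g$ near the critical points and satisfies $dg(Z)<0$ at all noncritical points. Suppose that every orbit tangent to $\partial\mathcal N$ lies outside $\mathcal N$ just before and just after the contact. Let $\mathcal N^-\subset\partial\mathcal N$ be the set where $Z$ is tangent or points outward. Then $g$ has at least $\dim H_j(\mathcal N,\mathcal N^-;\mathbb Z_2)$ critical points of index $j$ in $\mathcal N$.*

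## 3. Curb sets of the IPM game

We study the following game.

| Player | Action | Cost |
|---|---|---|
| $-1$ | $y\in\mathbb R^d$ | $\widetilde W_\rho(y;x,P)$ |
| $0$ | $x\in\mathbb R^d$ | $\frac12\lvert x-y\rvert^2$ |
| $1$ | $P\in\mathrm{Gr}_k$ | $\operatorname{tr}(PH(x))$ |

For $k=1$ and $P=\mathbf u\mathbf u^\top$, this is the game $G_3$ of [9] with $\pm\mathbf u$ identified. For $k>1$, one player who chooses a subspace replaces the $k$ direction players of [9].

**Definition 1.** A product $Y\times X\times U$ of nonempty closed action sets is a *curb set* if it contains every best reply of each player to every finitely supported probability distribution on the other players' sets. It is *minimal* if it contains no other curb set.

Player 0 replies to a belief with the mean of $y$. Player 1 replies with the lowest modes of the mean Hessian. This leads to a notion that involves positions only. Put
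$$\mathcal U(X)=\bigcup_{S\in\operatorname{conv}H(X)}\Pi(S).$$
The set $\mathcal U(X)$ is connected, because it is the image of a connected set under an upper semicontinuous map with nonempty connected values.

**Definition 2.** A nonempty closed convex set $X$ is a *convex trap* if $\Phi_\rho(x,P)\cap X\ne\emptyset$ for all $x\in X$ and $P\in\mathcal U(X)$.

Only one best reply of player $-1$ is required to stay in $X$, as in Voorneveld's prep sets [18]. This will let us handle arbitrary tie-breaking.

## 4. Minimal curb sets and global convergence

### 4.1. Main results

**Assumption 2.** The region $K$ is of one of two kinds.

- **(B)** $K\subset\mathbb R^d$ is compact and convex.
- **(P)** $K=\mathbb R^d$, $V$ is periodic under a lattice $\Gamma$ of full rank, and $V$ is not constant on any straight line.

*Remark 1.* Assumption 1 and the condition on lines hold for a residual set of periodic $C^3$ potentials. Morse functions are open and dense. If $V$ is constant on a line, then by taking its closure in the torus, $V$ is constant on a line with a primitive direction $q\in\Gamma$. For each of the countably many $q$, transversality shows that
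$$x\mapsto\big(V(x+\tfrac{i}{d+2}q)-V(x)\big)_{i=1}^{d+1}\in\mathbb R^{d+1}$$
omits $0$ for an open dense set of $V$.

**Theorem 1.** *Under Assumptions 1 and 2 there is $\bar\rho$ such that the following hold for all $\rho\ge\bar\rho$.*

1. *If $c\in\mathcal S_k\cap K$, then $\Phi_\rho(c,P_c)=\{c\}$, so $\{(c,c,P_c)\}$ is a curb set.*
2. *Every convex trap contained in $K$ contains a point of $\mathcal S_k$.*
3. *Every curb set $Y\times X\times U$ with $X\subset K$ contains $(c,c,P_c)$ for some $c\in\mathcal S_k$. Hence the minimal curb sets with $X\subset K$ are exactly the singletons in (1).*

Statement (1) is the strict equilibrium property found in [9]. Statements (2) and (3) are new. The topological fact behind them is the following.

**Theorem 2.** *Let $V$ be any $C^2$ function, and let $M$ be symmetric and invertible with $k$ negative eigenvalues. Every compact $M$-invariant convex set with nonempty interior contains a point $c$ with $\nabla V(c)=0$ and $\lambda_k(c)\le0\le\lambda_{k+1}(c)$.*

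Limits of convex traps can be lower-dimensional or unbounded, so we need a more general form of Theorem 2. It is given in Proposition 4. Proposition 5 then controls the directions transverse to a lower-dimensional set.

### 4.2. Critical points in invariant convex sets

**Proposition 3.** *Let $\Delta\subset\mathbb R^{d_0}$ be compact and convex with nonempty interior, and let $\mathbb T$ be a flat torus of dimension $d_1$. Here $d_0,d_1\ge0$. Let $J$ be a diagonal $d_0\times d_0$ matrix with $\kappa$ entries $-1$ and the others $+1$. Let $f(z,\tau)$ be $C^2$ on $\operatorname{int}\Delta\times\mathbb T$, with derivatives of order at most two extending continuously to $\Delta\times\mathbb T$. Suppose that*
$$\mathbf n\cdot J\nabla_zf(z,\tau)\ge0$$
*for all $(z,\tau)$ and all normals $\mathbf n$ to $\Delta$ at $z$. Then for each $j$ with $\kappa\le j\le\kappa+d_1$ there is a point of $\Delta\times\mathbb T$ at which*
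$$\nabla f=0,\qquad \nu_-(\nabla^2f)\le j,\qquad \nu_+(\nabla^2f)\le d_0+d_1-j.$$

*Proof.* If $d_0=0$, the boundary is empty and all statements about it below are vacuous.

*Step 1: smoothing.* Assume $0\in\operatorname{int}\Delta$, and let $f_\varepsilon=f+\frac\varepsilon2z^\top Jz$. For unit normals,
$$\mathbf n\cdot J\nabla_zf_\varepsilon\ge\varepsilon\,\mathbf n\cdot z\ge\varepsilon\operatorname{dist}(0,\partial\Delta)>0.$$
The set $\Delta$ is a Hausdorff limit of convex bodies in $\operatorname{int}\Delta$ with smooth, positively curved boundary [17, §3.4]. Limits of their boundary points and unit normals are boundary points and normals of $\Delta$. So one of these bodies, $\Delta'$, has $0$ in its interior and satisfies $\mathbf n\cdot J\nabla_zf_\varepsilon>0$ on $\partial\Delta'\times\mathbb T$.

Put $\mathcal N=\Delta'\times\mathbb T$. Choose a smooth Morse function $g$ near $\mathcal N$, within $\varepsilon$ of $f_\varepsilon$ in $C^2$, such that
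$$\mathbf n\cdot J\nabla_zg>0\quad\text{on }\partial\mathcal N.\tag{4.1}$$

*Step 2: an isolating block.* Let $\psi$ be the square of the gauge function of $\Delta'$. Away from $0$ it is smooth and has positive definite Hessian. Since $J$ is symmetric, (4.1) says that $g$ strictly decreases near $\partial\mathcal N$ along the field
$$Z_0=(-J\nabla\psi(z),\,0).$$
Let $Z=\chi Z_0-(1-\chi)\nabla g$. Here $0\le\chi\le1$ is a cutoff that equals $1$ near $\partial\mathcal N$ and is supported where $dg(Z_0)<0$. Then $dg(Z)<0$ off the critical points, and $Z=-\nabla g$ near them.

Along orbits of $Z$ near $\partial\mathcal N$,
$$\dot\psi=-\nabla\psi^\top J\nabla\psi,\qquad \ddot\psi=2\,\dot z^\top(\nabla^2\psi)\,\dot z>0.$$
Thus every tangent orbit touches $\mathcal N$ from outside. Moreover,
$$\mathcal N^-=\Sigma\times\mathbb T,\qquad \Sigma=\{z\in\partial\Delta':\ \mathbf n(z)^\top J\,\mathbf n(z)\le0\}.$$

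*Step 3: homology.* The Gauss map is a homeomorphism from $\Sigma$ onto $\{|\mathbf n|=1,\ \mathbf n^\top J\mathbf n\le0\}$. This set deformation retracts onto the unit sphere $\mathbb S^{\kappa-1}$ of the negative eigenspace of $J$, and is empty if $\kappa=0$. Hence $H_*(\Delta',\Sigma;\mathbb Z_2)$ is one-dimensional and lies in degree $\kappa$. The Künneth formula gives
$$\dim H_j(\mathcal N,\mathcal N^-;\mathbb Z_2)=\binom{d_1}{j-\kappa}\ge1.$$
So $g$ has a critical point of index $j$ in $\mathcal N$. Any limit of these points as $\varepsilon\to0$ has the stated properties. ∎

**Proposition 4.** *Let $V\in C^2(\mathbb R^d)$, and let $M$ be symmetric and invertible. Let $D=D_0+T$ be $M$-invariant, where $D_0$ is compact and convex and $T$ is a subspace. Suppose that $V$ is periodic under a lattice spanning $T$, and that $M^{-1}|_T$ is nondegenerate. Put $L=\operatorname{span}(D-D)$. Then $D$ contains a critical point $c$ of $V$ with*
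$$\nu_\pm\big(H(c)|_L\big)\le\nu_\pm\big(M^{-1}|_L\big).$$

Theorem 2 is the case $T=\{0\}$, $L=\mathbb R^d$.

*Proof.* Translate so that $0\in D$. Put $F=-M\nabla V$ and $B(\xi,\eta)=\xi^\top M^{-1}\eta$. By (2.5), $F(D)\subset L$. Also
$$\nabla V\cdot\xi=-B(F,\xi).\tag{4.2}$$
Let $R$ be the kernel of $B$ on $L$. Since $B$ is nondegenerate on $T$, there is a $B$-orthogonal splitting $L=L_0\oplus T\oplus R$. Use corresponding coordinates $(z,\tau,\zeta)$ in which $B$ on $L_0$ is a diagonal matrix $J$ with entries $\pm1$.

The projection of $D$ along $R$ is $\Delta\times T$, where $\Delta\subset L_0$ is compact and convex with nonempty interior. By (4.2), $\partial_\zeta V=0$ on $D$. The fibers of the projection are convex, so $V=f(z,\tau)$ on $D$. We regard $f$ as a function on $\Delta\times\mathbb T$, where $\mathbb T$ is $T$ modulo the lattice.

The relative interior of $D$ projects onto $\operatorname{int}\Delta\times T$. So $f$ is $C^2$ there, and on the relative interior the first and second derivatives of $V$ along $L$ depend only on $(z,\tau)$. The latter property extends to $D$: move two points of one fiber toward a common relative interior point and use continuity. Since $D$ is compact modulo the lattice, these derivatives define continuous functions on $\Delta\times\mathbb T$.

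By (4.2), the $z$-component of $F$ is $-J\nabla_zf$. If $\mathbf n$ is a normal to $\Delta$ at $z$, then the linear function $x\mapsto\mathbf n\cdot z(x)$ is maximal on $D$ at every point above $z$. Hence (2.4) gives $\mathbf n\cdot J\nabla_zf\ge0$.

Apply Proposition 3 with $j=\nu_-(J)+\nu_-(M^{-1}|_T)=\nu_-(M^{-1}|_L)$. We obtain a zero $(z_*,\tau_*)$ of $\nabla f$. The required inertia bounds hold at every point of the compact convex fiber $D_*\subset D$ above it.

It remains to find a zero of $F$ in $D_*$. The forward flow of $F$ preserves $D$. By (4.2), $(\dot z,\dot\tau)$ is a fixed linear function of $\nabla f(z,\tau)$, which is Lipschitz on $\Delta\times T$ and vanishes at $(z_*,\tau_*)$. By Gronwall's inequality the forward flow preserves $D_*$. Each time-$t$ map has a fixed point in $D_*$ by Brouwer's theorem, and any limit of these points as $t\downarrow0$ is a zero of $F$. ∎

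### 4.3. Best replies near a critical point

**Proposition 5.** *Let Assumption 1 hold. Let $c$ be a critical point and $P_*\in\Pi(H(c))$, and put*
$$A=M_{P_*}H(c),\qquad E(x)=\tfrac12(x-c)^\top A(x-c).$$
*There are $r,\rho_0>0$ with the following property. For each $\rho\ge\rho_0$ there are $q\in(0,1)$ and $\theta,C_\rho>0$ such that, whenever $|x-c|\le r$, $\|P-P_*\|\le r$ and $y\in\Phi_\rho(x,P)$:*

- *(a) if $c\in\mathcal S_k$, then $E(y)\le qE(x)$, and for $p\ge3$ also $|y-c|\le C_\rho(|x-c|+\|P-P_*\|)\,|x-c|$;*
- *(b) if $c\notin\mathcal S_k$, then $E(y)\le E(x)-\theta$.*

*Proof.* Let $2\mu$ be the least modulus of the eigenvalues (2.3). Put
$$e=x-c,\quad h=y-x,\quad \omega=|e|+\|P-P_*\|,\quad t=\big(\mu/(4\rho)\big)^{1/(p-2)}.$$
We take $r$ small, and then $\rho_0$ so large that $\sigma_\rho\le r$ and $t\le r$. Constants $C$ are independent of $r$ and $\rho$.

By (2.1), $|\nabla w(0)-Ae|\le C\omega|e|$, and $\|\nabla^2w(z)-A\|\le C(\omega+|z|)\le\mu$ for $|z|\le r$. Therefore
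$$|\nabla w(z)-A(e+z)|\le C(\omega+|z|)(|e|+|z|).\tag{4.3}$$
Nondegeneracy of $c$ and (2.2) give
$$|e|\le C\big(|h|+\rho|h|^{p-1}\big).\tag{4.4}$$
Integrating (4.3) from $0$ to $h$ and using (4.4), we get
$$|E(y)-E(x)-w(h)|\le Cr\big(|h|^2+\rho|h|^p\big).\tag{4.5}$$

In case (a), $\nabla^2w\succeq\mu I$ for $|z|\le r$. Since $w(0)=0$,
$$-w(h)\ge-\nabla w(h)\cdot h+\tfrac\mu2|h|^2=p\rho|h|^p+\tfrac\mu2|h|^2.$$

In case (b), let $v$ be a unit eigenvector of $A$ with negative eigenvalue, signed so that $\nabla w(0)\cdot v\le0$. Minimality of $h$ gives
$$w(h)+\rho|h|^p\le w(tv)+\rho t^p\le-\tfrac\mu2t^2+\tfrac\mu4t^2.$$
Considering $|h|\le t$ and $|h|\ge t$ separately, we obtain
$$-w(h)\ge\tfrac\mu4t^2+\rho|h|^p\ge\max\big\{\tfrac\mu4|h|^2,\ \rho|h|^p\big\}.$$

In both cases, for small $r$ the right side of (4.5) is at most $-w(h)/2$. Hence $E(y)-E(x)\le w(h)/2$. This proves (b) with $\theta=\mu t^2/8$.

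In case (a), for fixed $\rho$, (4.4) bounds $|e|$ by a multiple of $|h|$. Thus $E(y)\le E(x)-\frac\mu4|h|^2\le qE(x)$. In particular $|h|\le C|e|$. Now (4.3) at $z=h$ gives $|A(y-c)|\le C\omega|e|+p\rho|h|^{p-1}$, which yields the last estimate when $p\ge3$. ∎

### 4.4. Proof of Theorem 1

**Statement (1).** The set $\mathcal S_k\cap K$ is finite in case (B), and finite modulo $\Gamma$ in case (P). Take $\bar\rho$ larger than all the corresponding $\rho_0$, and apply Proposition 5(a) with $x=c$.

**Statement (2).** Suppose there are $\rho_j\to\infty$ and convex traps $X_j\subset K$ for $\rho_j$ that miss $\mathcal S_k$. Along a subsequence, the closures of $\mathcal U(X_j)$ converge in the Hausdorff metric to a compact connected set $\mathcal U\subset\mathrm{Gr}_k$.

We use Kuratowski convergence of closed subsets of $\mathbb R^d$, which defines a compact metrizable topology. In case (B), let $\mathcal F$ be the family of subsequential limits of $X_j$. In case (P), let $\mathcal F$ consist of all nonempty subsequential limits of $X_j-z_j$, with arbitrary $z_j\in\Gamma$. These translates are again convex traps that miss $\mathcal S_k$, and they have the same sets $\mathcal U(X_j)$.

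The family $\mathcal F$ is nonempty, consists of closed convex sets, and is closed under nonempty limits. In case (P) it is also closed under translation by $\Gamma$. In Steps 1 and 2 we fix $D\in\mathcal F$ and relabel so that $X_j\to D$.

*Step 1: $D$ is $M_P$-invariant for every $P\in\mathcal U$.*

Let $\mathbf n$ be a normal to $D$ at $x$, and let $x_j$ be the point of $X_j$ nearest to $x+\mathbf n$. Then $x_j\to x$, and $\mathbf n_j=x+\mathbf n-x_j$ is a normal to $X_j$ at $x_j$. Choose $P_j\in\mathcal U(X_j)$ with $P_j\to P$, and choose $x_j+h_j\in X_j\cap\Phi_{\rho_j}(x_j,P_j)$. Since $\mathbf n_j\cdot h_j\le0$, (2.2) gives
$$\mathbf n_j\cdot M_{P_j}\nabla V(x_j)\ge-C_0|\mathbf n_j|\sigma_{\rho_j}.$$
Letting $j\to\infty$ proves (2.4).

*Step 2: for each critical point $c\in D$ there are $P_*\in\mathcal U\cap\Pi(H(c))$ and $\xi\ne0$ with*
$$c+\xi\in D,\qquad \xi^\top M_{P_*}H(c)\,\xi\le0.\tag{4.6}$$

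Take $x_j\in X_j$ with $x_j\to c$, and $P_j\in\Pi(H(x_j))$. Along a subsequence, $P_j\to P_*\in\mathcal U\cap\Pi(H(c))$. Let $r$ and $E$ be as in Proposition 5. For large $j$, iterate $\Phi_{\rho_j}(\cdot,P_j)$ from $x_j$, keeping $P_j$ fixed and always choosing a value in $X_j$.

If $c\in\mathcal S_k$, these iterates converge to $c$ by Proposition 5(a). Then $c\in X_j$, which is excluded. So case (b) applies, and $E$ drops by a fixed amount at each step taken from the ball $|x-c|\le r$. The iterates must leave this ball. The first one outside, $x_j'\in X_j$, satisfies
$$r<|x_j'-c|\le r+\sigma_{\rho_j},\qquad E(x_j')\le E(x_j)\to0.$$
Any limit point $c+\xi$ of $(x_j')$ satisfies (4.6).

*Step 3: some set $D$ with the properties in Steps 1 and 2 satisfies the hypotheses of Proposition 4 for every $M_P$, $P\in\mathcal U$.*

In case (B), take any $D\in\mathcal F$ and $T=\{0\}$.

In case (P), choose $D_1\in\mathcal F$ whose lineality space $T_1=\{\tau:D_1+\mathbb R\tau=D_1\}$ has maximal dimension. Write $D_1=D_0+T_1$ with $D_0=D_1\cap T_1^\perp$.

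The set $D_0$ is compact. Otherwise it contains a ray $x+\mathbb R_+e$. Choose $z_i\in\Gamma$ such that $ie-z_i$ is bounded, and so converges along a subsequence to some $b$. A limit of $D_1-z_i$ along this subsequence belongs to $\mathcal F$ and contains $x+b+\mathbb Re+T_1$. This contradicts maximality.

The closure of the image of $T_1$ in $\mathbb R^d/\Gamma$ is a subtorus $T/(T\cap\Gamma)$. For every $\tau\in T$, the set $D_1+\tau$ is a limit of lattice translates of $D_1$, and hence lies in $\mathcal F$. Thus the closed convex set $D=D_0+T$ is a union of members of $\mathcal F$. It inherits the property in Step 2. It also inherits the property in Step 1, because a normal to $D$ at $x$ is a normal to each of these members that contains $x$.

Suppose that $M_P^{-1}|_T$ were degenerate for some $P\in\mathcal U$. Then $\mathbf n=M_P^{-1}e$ is orthogonal to $T$ for some $0\ne e\in T$. The function $\mathbf n\cdot x$ attains its maximum over $D$ along a whole line $x_0+\mathbb Re$. On this line, (2.4) gives
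$$e\cdot\nabla V=\mathbf n\cdot M_P\nabla V\ge0.$$
So $V(x_0+te)$ is nondecreasing in $t$. There are $t_i\to\infty$ with $t_ie\to0$ modulo $\Gamma$, so this function is constant. That contradicts (P).

*Step 4: comparison of inertia.*

Let $D$ be as in Step 3, and $L=\operatorname{span}(D-D)$. Fix $P_0\in\mathcal U$. Proposition 4 gives a critical point $c\in D$ with
$$\nu_\pm(H(c)|_L)\le\nu_\pm(M_{P_0}^{-1}|_L).\tag{4.7}$$

For every $P\in\mathcal U$ we have $M_P\nabla V(D)\subset L$ by (2.5). Differentiate at $c$ in the directions $D-c$, which span $L$. This gives $M_PH(c)L\subset L$. Both matrices are invertible, so
$$M_P^{-1}L=H(c)L\qquad\text{for all }P\in\mathcal U.$$
Consequently the forms $H(c)|_L$ and $M_P^{-1}|_L$, $P\in\mathcal U$, all have the same kernel. In particular they have the same rank, so (4.7) holds with equality. Since $\mathcal U$ is connected and the rank is constant, the inertia of $M_P^{-1}|_L$ does not depend on $P$. With $P_*$ from Step 2, we conclude that
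$$\nu_-(H(c)|_L)=\nu_-(M_{P_*}^{-1}|_L).\tag{4.8}$$

The symmetric invertible matrix $A=M_{P_*}H(c)$ preserves $L$, and commutes with $M_{P_*}$ and $H(c)$. Split $L$ into eigenspaces $L_\lambda$ of $A$. They are mutually orthogonal for both forms in (4.8), and
$$H(c)|_{L_\lambda}=\lambda\,M_{P_*}^{-1}|_{L_\lambda}.$$
The two forms therefore have the same inertia on $L_\lambda$ when $\lambda>0$.

Let $L_-=\bigoplus_{\lambda<0}L_\lambda$. By (2.3), $L_-\subset\ker P_*$ if $c$ has index at least $k$, and $L_-\subset\operatorname{ran}P_*$ otherwise. In either case $M_{P_*}^{-1}$ is definite on $L_-$, and $H(c)$ is definite there with the opposite sign. The two sides of (4.8) thus differ by $\pm\dim L_-$.

Hence $L_-=\{0\}$, and $A$ is positive definite on $L$. This contradicts (4.6) and proves (2).

**Statement (3).** Let $X'=\overline{\operatorname{conv}}\,Y$. The curb conditions for players $0$, $1$ and $-1$ give, in turn,
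$$X'\subset X,\qquad \mathcal U(X')\subset U,\qquad \Phi_\rho\big(X'\times\mathcal U(X')\big)\subset Y\subset X'.$$
So $X'$ is a convex trap, and by (2) it contains some $c\in\mathcal S_k$. Then $c\in X$ and $P_c\in U$, and $c\in Y$ by (1). ∎

### 4.5. Algorithm

Theorem 1 suggests that the players should reply to averages of past actions. A *random weight vector* $(a_0,\dots,a_{m-1})$ is drawn as follows. Choose a length $l$ uniformly from $\{1,\dots,m\}$, draw $(a_0,\dots,a_{l-1})$ uniformly from the probability simplex, and set the remaining entries to zero.

**Algorithm 1 (IPM with memory $m$).** Given $y_0$, $\rho$ and $\delta>0$, set $x_n=y_n=y_0$ for $n<0$. For $n=0,1,\dots$:

1. Draw random weight vectors $a_n,b_n$, and a matrix $\Xi_n$ uniformly from the symmetric matrices of operator norm at most $1$. All draws are independent.
2. Set $x_n=\sum_ia_{n,i}\,y_{n-i}$.
3. Choose $P_n\in\Pi(S_n)$, where $S_n=\sum_ib_{n,i}H(x_{n-i})+\delta|\nabla V(x_n)|\,\Xi_n$.
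4. Choose $y_{n+1}\in\Phi_\rho(x_n,P_n)$.

The choices may follow any measurable rule that does not use future draws. The term with $\Xi_n$ lets player 1 reach all tied best replies, and $\delta$ may be arbitrarily small. The case $m=1$, $\delta=0$ is IPM.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\rho\ge\bar\rho$ and $\delta>0$. There is $\bar m$ such that for every $m\ge\bar m$ and every $y_0\in K$, almost surely either some $y_n$ lies outside $K$, or*
$$(y_n,x_n,P_n)\to(c,c,P_c)\quad\text{for some }c\in\mathcal S_k\cap K.$$
*In case (P), convergence thus holds almost surely from every initial point. If $p\ge3$, a convergent run satisfies, for a constant $C$ and all large $n$,*
$$|y_{n+1}-c|\le C\max_{0\le i\le2m-2}|y_{n-i}-c|^2.$$

*Proof.* *Step 1: absorbing neighborhoods.* For $c\in\mathcal S_k\cap K$, let $E$, $r$ and $q$ be as in Proposition 5. Choose an open ellipsoid $O_c=\{E<\varepsilon\}$ inside the ball $|x-c|\le r$. Take it so small that $\|P_n-P_c\|\le r$ whenever all positions used in $S_n$ lie in $O_c$. In case (P), choose these sets periodically.

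Suppose that $y_t\in O_c$, and that both weight vectors have length $1$ in rounds $t,\dots,t+m-1$. By Proposition 5(a), the whole memory then lies in $O_c$. Since $E$ is convex, it stays there for all later draws, and
$$E(y_{n+1})\le q\max_{0\le i<m}E(y_{n-i}).$$
So the play converges to $(c,c,P_c)$.

For any run converging to this profile, the spectral gap at $c$ gives $\|P_n-P_c\|\le C\max_{i<m}|x_{n-i}-c|$ for large $n$. The stated rate now follows from Proposition 5(a).

Let $O$ be the open set $(\mathbb R^d\setminus K)\cup\bigcup_cO_c$.

*Step 2: a schedule that always reaches $O$.* Consider all triples consisting of two finitely supported rational probability vectors on $\{0,1,2,\dots\}$ and a rational symmetric matrix of norm less than $1$. There are countably many. List them, allowing repetitions, as $(\hat a_n,\hat b_n,\hat\Xi_n)_{n\ge0}$, so that $\hat a_n$ and $\hat b_n$ are supported on $\{0,\dots,n\}$.

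A *scheduled play* follows steps 2–4 of the algorithm with arbitrary tie-breaking and with
$$x_n=\sum_i\hat a_n(i)\,y_i,\qquad S_n=\sum_i\hat b_n(i)H(x_i)+\delta|\nabla V(x_n)|\,\hat\Xi_n.$$
We claim that every scheduled play has some $y_n\in O$. Suppose not, and let $X=\overline{\operatorname{conv}}\{y_n\}\subset K$.

If $X=\{c\}$, then $c\in\Phi_\rho(c,P_0)$. By (2.2), $c$ is critical, and so $P_0\in\Pi(H(c))$. The second-order condition for a minimum gives $M_{P_0}H(c)\succeq0$. By (2.3), $c\in\mathcal S_k$, a contradiction.

Otherwise, noncritical points are dense in $X$, because critical points are isolated. The points $x_n$ are also dense in $X$. Fix a noncritical $x\in X$, a matrix $S\in\operatorname{conv}H(X)$ and $P\in\Pi(S)$. Since all triples occur, there is a sequence of rounds along which
$$x_n\to x,\qquad S_n\to S-\eta P,\qquad \eta=\tfrac12\delta|\nabla V(x)|>0.$$
We have $\Pi(S-\eta P)=\{P\}$, because $\operatorname{tr}(P'P)<k$ for $P'\ne P$. Hence $P_n\to P$ along these rounds.

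It follows that the closure of $\{(x_n,P_n)\}$ contains $X\times\mathcal U(X)$. The map $\Phi_\rho$ has closed graph and bounded steps. Therefore $\Phi_\rho(x,P)$ meets the closure of $\{y_n\}$ for every $(x,P)\in X\times\mathcal U(X)$.

In particular $X$ is a convex trap, and by Theorem 1 it contains some $c\in\mathcal S_k$. But then $\Phi_\rho(c,P_c)=\{c\}$ meets the closure of $\{y_n\}$, so some $y_n\in O_c$. This proves the claim.

*Step 3: uniformity.* Call a play of $N$ rounds *$N$-accurate* if, in each round $n<N$, its weights are supported on rounds $0,\dots,n$, and its weights and matrix are within $1/N$ of the schedule. There is $N$ such that every $N$-accurate play starting in $K$ has $y_n\in O$ for some $n\le N$.

Indeed, suppose there is a counterexample for each $N$. Their initial points lie in a compact set, after a lattice translation in case (P). Also $|y_n-y_0|\le n\sigma_\rho$. A diagonal subsequence therefore converges. Since $\Pi$ and $\Phi_\rho$ have closed graphs, the limit is a scheduled play. It avoids the open set $O$, contrary to Step 2.

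*Step 4: conclusion.* Take $\bar m=N$. For any time $t$, the draws in rounds $t,\dots,t+N-1$ are $N$-accurate for the schedule restarted at $t$ with a probability $\pi>0$ that does not depend on the past. The first visit to $O$ from time $t$ on is a stopping time. In the $m$ rounds starting there, all weight vectors have length $1$ with conditional probability $m^{-2m}$.

Thus each block of $N+m$ rounds has conditional probability at least $\pi m^{-2m}$ of leaving $K$ or reaching the absorbing situation of Step 1. Almost surely one of these occurs. ∎

*Remark 2.* The constants $\bar\rho$ and $\bar m$ come from compactness and are not explicit. We do not claim that Algorithm 1 is faster than random restarts. The point of Theorem 6 is that no restarts are needed: every new position is an exact proximal step from a convex combination of recent positions.

## 5. Examples

In both examples $d=2$, $k=1$ and $x=(s,t)$.

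### 5.1. Memory is necessary

Let $\alpha=\beta=1$ and $V_0=s+\frac12s(s^2+t^2)$. The origin is an attracting singularity of the kind found in [14]. We have
$$\nabla^2V_0=2sI+\begin{pmatrix}s&t\\t&-s\end{pmatrix}.$$
For $x\ne0$ and $P\in\Pi(\nabla^2V_0(x))$, it follows that
$$M_P=\frac1{|x|}\begin{pmatrix}s&t\\t&-s\end{pmatrix},\qquad x\cdot M_P\nabla V_0=|x|\,\partial_sV_0\ge|x|.$$

Let $V$ satisfy Assumption 1 and be sufficiently $C^2$-close to $V_0$ on the closed unit disc. By Remark 1, $V$ can be chosen to satisfy (P) with $\Gamma=4\mathbb Z^2$. The disc contains no critical point of $V$.

Run Algorithm 1 with $m=1$ and small $\delta\ge0$. On the annulus $\frac12\le|x|\le1$, every possible $P$ satisfies $x\cdot M_P\nabla V\ge\frac14$. By (2.2), for large $\rho$,
$$p\rho|h|^{p-2}\big(|x+h|^2-|x|^2\big)\le-\tfrac12+3C_0\sigma_\rho<0.$$
If $|x|\le\frac12$, then $|x+h|\le1$ as soon as $\sigma_\rho\le\frac12$. So for every large $\rho$, IPM started in the unit disc never leaves it. Theorem 6 is therefore false for $m=1$.

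The disc is not a convex trap. At a boundary point $x$, the direction remembered from $-x$ nearly reverses $M_P$, and the resulting step points outward.

If $V=V_0$ near the origin, there is also a spurious mixed equilibrium. Since $H(0)=0$, player 1 is indifferent at $x=0$. Moreover $W(y;0,P)=-W(y;0,I-P)$. If player 1 mixes $P$ and $I-P$ equally, then player $-1$ has expected cost $\rho|y|^p$. Together with $x=y=0$ this is a mixed Nash equilibrium, although $\nabla V(0)\ne0$. Mixed equilibria thus fail to characterize saddle points, while minimal curb sets do.

### 5.2. The critical point in Theorem 2 need not attract

Let $M=\operatorname{diag}(1,-1)$ and $V=st+\frac14(s^4-t^4)-\frac14(s^2-t^2)$. The flow is an oscillator of the type studied by Brayton and Moser [2]:
$$\dot s=-t+\tfrac12s-s^3,\qquad \dot t=s+\tfrac12t-t^3.$$
Since $x\cdot\dot x\le\frac12|x|^2(1-|x|^2)$, the unit disc is $M$-invariant. Since $s\dot t-t\dot s\ge|x|^2-\frac14|x|^4$, the origin is the only critical point in the disc. It has index 1, as Theorem 2 requires. It is a repelling focus, with eigenvalues $\frac12\pm i$, so no other trajectory in the disc converges.

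## 6. Conclusion

For a large proximal factor, the index-$k$ saddle points are the only minimal curb sets of the IPM game, in any given bounded region and globally for generic periodic potentials. The synchronization player makes the relevant sets of positions convex, and convexity forces a critical point with the prescribed Morse index. Best replies with finite memory therefore escape the traps that capture the memoryless iteration.

Two questions remain open. One is whether the memory can be bounded in terms of $d$ and $k$ alone. The other is whether Theorem 1 holds for non-Euclidean proximal terms, such as the coordinatewise quartic $\sum_i(x_i-y_i)^4$ considered in [9, 10]. For such terms the limiting direction of motion is no longer a symmetric linear image of the gradient, and Proposition 3 does not apply.
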